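\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Nn}{\mathbb{N}}
\newcommand{\rloc}{\rho_{\mathrm{loc}}}
\newcommand{\rco}{\rho_{\mathrm{co}}}
\newcommand{\ras}{\rho_{\mathrm{as}}}

\begin{document}

\title[Desynchronization of Packet-Dropping Attacks]{Sharp Burst Thresholds for the Desynchronization of Counter-Driven Packet-Dropping Attacks in Multi-Hop Networked Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Feedback control over an acyclic multi-hop network with colluding packet-dropping routers is investigated. Packets are flooded, and every link loses them independently with a positive probability. Each router follows a drop schedule indexed by its own packet count. The schedules are chosen jointly, but independently of the losses, and in any window of packets up to the $k$th they may exceed a prescribed drop rate by a burst allowance $\kappa(k)$. We show that if $\kappa(k)=o(\sqrt{k/\ln\ln k})$, then collusion between routers is worthless, however small the loss probabilities are: the worst almost sure failure ratio equals the unreliability of the network with independently acting routers. If $\kappa(k)$ is sublinear but of larger order than this threshold, the routers regain the full power of coordination. For summable tail-probability bounds the corresponding threshold is $\sqrt{k/\ln k}$. We derive stability conditions and give an example in which adding random losses stabilizes a system under attack.
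\end{abstract}

\maketitle

\section{Introduction}

A feedback loop that is closed over a multi-hop network depends on the routers between the plant and the controller. The usual protection against their failures is to send each packet along several routes. When failures are independent, the loop is open only on the rare occasions when all routes fail together \cite{gupta}. Against malicious routers this protection appears to be useless. If each of $d$ parallel routers may drop a fraction $w$ of the packets, they can agree to drop the same packets, and the failure ratio is $w$ instead of $w^{d}$.

In the literature, attacks are commonly described by budgets. De Persis and Tesi \cite{depersis} bound the attack duration in every time window by a linear function of its length. A cumulative budget is combined with random losses on a single channel in \cite{cih-tac}. Cetinkaya, Ishii, and Hayakawa \cite{cih} extend this analysis to multi-hop networks. They allow arbitrary dependence between attackers and bound the failure ratio by the minimum, over paths, of the sum of the link ratios. They also improve this bound when some of the failures are random and independent of the rest.

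One feature of the model in \cite[Section~4.2]{cih} is the starting point of this paper. The actions of a packet-dropping router are indexed there by the packets that it has received, and not by time. In \cite{cih} the resulting time change is removed by a monotonicity estimate. However, each random loss upstream of a router delays its counter by one, so that different routers keep different clocks. Our question is whether colluding routers can stay coordinated on such clocks.

We show that the answer is decided by the length of the bursts that they may use. We consider flooding on an arbitrary acyclic network whose links all have independent random losses. The attackers know the network and choose their schedules jointly, but the schedules are independent of the losses. This excludes, in particular, routers that read time stamps. With short bursts, the worst failure ratio is exactly the value $\rloc$ obtained when routers act independently of one another. With long bursts, it is the value $\rco$ that also bounds attackers who see the time and the entire past. Under an allowance $\kappa(k)$ for bursts among the first $k$ packets, the transition occurs at the scale $\sqrt{k/\ln\ln k}$ for almost sure bounds. For the tail-probability classes of \cite{cih} it occurs at the smaller scale $\sqrt{k/\ln k}$. Both thresholds come from one fact. For a large constant allowance $\kappa$, the best probability of sustaining a ratio strictly between $\rloc$ and $\rco$ for $k$ steps is $\exp(-\Theta(k/\kappa^{2}))$.

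Several earlier ideas are related to ours. Floyd and Jacobson \cite{floyd} use randomization to break the unintended synchronization of periodic routing messages, and the diffusive loss of prescribed phase offsets under jitter is studied in \cite{leroux}. Those works concern given periodic dynamics, whereas our schedules are adversarial and need not be periodic. In \cite{ckhi}, agents randomize their transmission times so that a jammer cannot block all of them; coordination along the routes of a network is not the issue there. Linear programs for reliability under arbitrary dependence go back to \cite{hailperin,zemel}, and our benchmark $\rco$ is of this type. The role of windows of length $\sqrt{k}$ when a fixed sequence is sampled at a binomial index is known from \cite{diaconis}, and $\sqrt{k/\ln\ln k}$ is the scale in Chung's law of the iterated logarithm \cite{chung}. To our knowledge, neither the reduction to $\rloc$ nor the thresholds have been obtained before.

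Our approach has two parts. For the upper bound, we replace the routers one at a time by independent ones. The error of each replacement is controlled by a discrete analogue of Davie's estimate from the theory of regularization by noise \cite{davie}, which we prove by the time-reversal method of \cite{fps,shaposhnikov}. For the lower bound, the difficulty is that a timing error upstream changes the speed of the counters downstream, so that errors may be amplified. We construct nested schedules in which these effects cancel.

The paper is organized as follows. Section~\ref{sec:model} gives the model and the main result. Section~\ref{sec:upper} treats short bursts, and Section~\ref{sec:lower} treats long bursts and completes the proof. Examples are given in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes the paper.

We write $\Nn$ and $\Nn_0$ for the positive and the nonnegative integers, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1[\cdot]$ for an indicator.

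\section{Control over Multi-Hop Networks with Colluding Routers}\label{sec:model}

In this section, we describe the network and the attacks, introduce two reference values for the failure ratio, and state the main result.

\subsection{Network and Attack Model}

The plant and its input are given by
\begin{equation}\label{eq:plant}
x(t+1)=Ax(t)+Bu(t),\qquad u(t)=(1-l(t))Kx(t),\qquad t\in\Nn_0,
\end{equation}
where $l(t)=1$ if the packet of time $t$ is not delivered and $l(t)=0$ otherwise. We set $L(k)\triangleq\sum_{t<k}l(t)$. Following \cite{cih}, we write $l\in\Lambda_\rho$ if $\sum_{k\ge1}\Pp[L(k)>\rho k]<\infty$.

The network has nodes $0,1,\dots,d+1$ with $d\ge1$, and a set $E$ of links $(v,v')$ with $v<v'$. Node $0$ is the sensor, node $d+1$ is the actuator, and every node lies on a path between them. A remote controller is a node through which all such paths pass. Let $E_v$ be the set of links leaving $v$, and let $\Delta\triangleq\max_v|E_v|$.

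Transmission is free of delay. A node that receives one or more copies of a packet sends one copy on each outgoing link, unless it drops the packet on that link. Link $e$ loses the packet of time $t$ if $\xi_e(t)=1$. The binary variables $\xi_e(t)$ are independent, with $\Pp[\xi_e(t)=1]=p_e\in(0,1)$. We define
\[
\epsilon\triangleq\min_{1\le v\le d}\ \prod_{e\text{ entering }v}p_e\in(0,1).
\]

Let $y_v(t)\in\{0,1\}$ indicate that node $v$ possesses the packet of time $t$, and let $N_v(t)\triangleq\sum_{s<t}y_v(s)$ be its counter. An \emph{attack} is a family $a=(a_e)_{e\in E}$ of binary sequences, called schedules. Node $v$ drops its $(n+1)$th packet on $e\in E_v$ if $a_e(n)=1$. Thus its decision at time $t$ is $b_e(t)\triangleq a_e(N_v(t))$, and
\[
y_0(t)=1,\qquad y_{v'}(t)=\bigvee_{e=(v,v')}y_v(t)(1-b_e(t))(1-\xi_e(t)),\qquad l(t)=1-y_{d+1}(t).
\]

\begin{definition}[$\mathcal A_\kappa$]\label{def:attack}
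Fix rates $w_e\in[0,1)$ and a nondecreasing function $\kappa\colon\Nn\to[\Delta,\infty)$ with $\kappa(k)=o(k)$. The class $\mathcal A_\kappa$ consists of the possibly random attacks $a$ that are independent of $\xi$ and satisfy
\begin{equation}\label{eq:window}
\sum_{n=i}^{j-1}(a_e(n)-w_e)\le\kappa(j),\qquad 0\le i<j,\quad e\in E.
\end{equation}
\end{definition}

We call the left side of \eqref{eq:window} the \emph{excess} of the window. For constant $\kappa$, this is a packet-indexed form of the duration constraint in \cite{depersis}. The class $\Pi_{\kappa,w}$ of \cite{cih} imposes it only for $i=0$. No independence between different schedules is assumed. Our goal is to determine
\begin{align*}
\ras(\kappa)&\triangleq\inf\{\rho\in[0,1]\colon \textstyle\limsup_k L(k)/k\le\rho\text{ almost surely, for all }a\in\mathcal A_\kappa\},\\
\rho_\Lambda(\kappa)&\triangleq\inf\{\rho\in[0,1]\colon l\in\Lambda_\rho\text{ for all }a\in\mathcal A_\kappa\}.
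\end{align*}
The Borel--Cantelli lemma gives $\ras(\kappa)\le\rho_\Lambda(\kappa)$.

\subsection{Local and Full Coordination}

For $b\in\{0,1\}^E$, let $r_v(b)$ be the probability that there is a path from $0$ to $v$ whose links satisfy $b_e=\xi_e(0)=0$. It depends only on the decisions of the nodes preceding $v$. Also, $r_0\equiv1$ and $r_v(0)>0$.

Let $U_0,\dots,U_d$ be independent and uniform on $(0,1)$, and put $\hat b_e\triangleq\mathbf 1[U_v\le w_e]$ for $e\in E_v$. Here each node coordinates its own outgoing links, but different nodes act independently. We define
\[
\bar r_v\triangleq\Ee[r_v(\hat b)]>0,\qquad \rloc\triangleq1-\bar r_{d+1}.
\]
If $w_e$ depends only on the node that $e$ leaves, then $\rloc$ is the classical two-terminal unreliability with independent node and link failures.

Full coordination is described by a linear program over probability distributions $\mu$ on $\{0,1\}^E$:
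\begin{equation}\label{eq:lp}
\begin{gathered}
\rco\triangleq\max_\mu\sum_b\mu(b)(1-r_{d+1}(b))\\
\text{subject to}\quad\sum_b\mu(b)\,r_v(b)(b_e-w_e)\le0,\qquad e\in E_v,\ 0\le v\le d.
\end{gathered}
\end{equation}
The law of $\hat b$ is feasible, so $\rloc\le\rco$. The next lemma is a routine consequence of duality. It shows that $\rco$ also bounds attackers that are much better informed than ours.

\begin{lemma}\label{lem:lp}
Let $b(t)$ be any decision process such that $\xi(t)$ is independent of the decisions up to time $t$ and the losses before time $t$. Suppose that $\sum_{t<k}y_v(t)(b_e(t)-w_e)\le\kappa(k)$ for all $k$, $v$, and $e\in E_v$. Then $l\in\Lambda_\rho$ for all $\rho\in(\rco,1]$. In particular, $\rho_\Lambda(\kappa)\le\rco$.
\end{lemma}

\begin{proof}
By duality, there are $\lambda_e\ge0$ such that, for all $b$,
\[
1-r_{d+1}(b)\le\rco+\sum_v\sum_{e\in E_v}\lambda_er_v(b)(b_e-w_e).
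\]
The conditional mean of $y_v(t)$ given $b(t)$ and the past is $r_v(b(t))$. Hence $L(k)$ is at most $\rco k+\kappa(k)\sum_e\lambda_e$ plus a martingale with bounded increments, and Azuma's inequality applies. For $a\in\mathcal A_\kappa$, the hypothesis follows from \eqref{eq:window} with $i=0$ and $j=N_v(k)\le k$.
\end{proof}

\subsection{Burst Thresholds}

Let $h_{\mathrm{as}}(k)\triangleq\ln\ln k$ and $h_\Lambda(k)\triangleq\ln k$. The following is our main result.

\begin{theorem}\label{thm:main}
Let $*$ stand for either $\mathrm{as}$ or $\Lambda$, and suppose that the limit
\[
c\triangleq\lim_{k\to\infty}\kappa(k)\sqrt{h_*(k)/k}\in[0,\infty]
\]
exists. Then
\begin{equation}\label{eq:mainupper}
\rloc\le\rho_*(\kappa)\le\min\{\rco,\ \rloc+3dc/\epsilon\}.
\end{equation}
Moreover, for each $\eta>0$ there is $C_\eta\in(0,\infty)$, depending only on $\eta$, the network, $(p_e)$, and $(w_e)$, such that
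\begin{equation}\label{eq:mainlower}
\rho_*(\kappa)\ge\rloc+\min\{1,c^2/C_\eta\}\,(\rco-\rloc-\eta).
\end{equation}
In particular, $\rho_*(\kappa)=\rloc$ if $c=0$, and $\rho_*(\kappa)=\rco$ if $c=\infty$. If $\rloc<\rco$, then $\rho_*(\kappa)=\rloc$ holds only for $c=0$.
\end{theorem}

The two thresholds are different. If $\kappa(k)\sim\sqrt k/(\ln k)^{1/4}$, then $\ras(\kappa)=\rloc$ but $\rho_\Lambda(\kappa)=\rco$. In this regime the desynchronization takes place almost surely, yet no analysis through the classes $\Lambda_\rho$ can detect it.

Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}. We first note its consequence for stability, using the Lyapunov conditions of \cite{cih-tac,cih}.

\begin{corollary}\label{cor:stab}
Suppose that $P\succ0$, $\beta\in(0,1)$, and $\varphi\ge1$ satisfy
\begin{equation}\label{eq:lmi}
(A+BK)^{\mathrm T}P(A+BK)\preceq\beta P,\quad A^{\mathrm T}PA\preceq\varphi P,\quad(1-\rho)\ln\beta+\rho\ln\varphi<0
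\end{equation}
with $\rho=\rloc$. If $\kappa(k)=o(\sqrt{k/\ln\ln k})$, then under every $a\in\mathcal A_\kappa$ the state of \eqref{eq:plant} converges to zero exponentially, almost surely.

Conversely, consider a scalar plant with $x(0)\ne0$, $|A|>1>|A+BK|>0$, and $(1-\rco)\ln|A+BK|+\rco\ln|A|>0$. If $\kappa(k)/\sqrt{k/\ln\ln k}\to\infty$, then some $a\in\mathcal A_\kappa$ makes the state unbounded with positive probability.
\end{corollary}

\begin{proof}
We have $x(k)^{\mathrm T}Px(k)\le\beta^{k-L(k)}\varphi^{L(k)}x(0)^{\mathrm T}Px(0)$. In the scalar case, $|x(k)|=|A+BK|^{k-L(k)}|A|^{L(k)}|x(0)|$. Apply Theorem~\ref{thm:main} with $c=0$ and $c=\infty$, respectively.
\end{proof}

\section{Desynchronization by Random Losses}\label{sec:upper}

In this section, we bound the number of failures over a finite horizon. We call a random variable $X$ \emph{$\sigma$-sub-Gaussian} if $\Ee[e^{\lambda X}]\le2e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Then $\Pp[\pm X>x]\le2e^{-x^2/(2\sigma^2)}$ for $x\ge0$. By H\"older's inequality with exponents $\sum_j\sigma_j/\sigma_i$, a sum of arbitrarily dependent $\sigma_i$-sub-Gaussian variables is $(\sum_i\sigma_i)$-sub-Gaussian.

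The following discrete form of Davie's estimate is the main tool. Its proof is given in the Appendix.

\begin{lemma}\label{lem:davie}
Let $\zeta_1,\dots,\zeta_n$ be independent binary variables with mean $1-\epsilon\in(0,1)$, and let $S_j\triangleq\zeta_1+\dots+\zeta_j$. For any deterministic functions $\phi_j\colon\Nn_0\to[0,\bar\kappa]$, the sum $\sum_{j=1}^n(\phi_j(S_j)-\phi_j(S_{j-1}))$ is $(\bar\kappa\sqrt n/\epsilon)$-sub-Gaussian.
\end{lemma}

The sum does not telescope, because $\phi_j$ may depend on $j$ in any way. This freedom is what allows us to condition on everything that happens upstream of a router.

Next, we define the \emph{balanced attack} $a^\circ$. Order the links in $E_v$ so that $w_{e_1}\ge w_{e_2}\ge\cdots$. Put $w_{e_0}\triangleq1$, $J_0(n)\triangleq n$, and
\[
J_i(n)\triangleq\lfloor J_{i-1}(n)\,w_{e_i}/w_{e_{i-1}}\rfloor,\qquad a^\circ_{e_i}(n)\triangleq J_i(n+1)-J_i(n),
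\]
with $J_i\equiv0$ if $w_{e_i}=0$. By induction, $a^\circ_{e_i}$ is binary and $0\le w_{e_i}n-J_i(n)\le i$. Thus every window has excess at most $\Delta$, and $a^\circ\in\mathcal A_\kappa$. Furthermore, $a^\circ_e\le a^\circ_{e'}$ whenever $e,e'\in E_v$ and $w_e\le w_{e'}$.

\begin{theorem}\label{thm:finite}
Let $a$ be independent of $\xi$, let $k\in\Nn$, and let $z\in\{1,\dots,d+1\}$.

\textup{(a)} If all windows contained in $[0,k)$ have excess at most $\bar\kappa\ge1$, then
\[
N_z(k)\ge\bar r_zk-\bar\kappa-Z
\]
for a $(2d\bar\kappa\sqrt k/\epsilon)$-sub-Gaussian variable $Z$. In particular, for $a\in\mathcal A_\kappa$ and $x\ge0$,
\begin{equation}\label{eq:tail}
\Pp[L(k)>\rloc k+\kappa(k)+x]\le2\exp\Big(-\frac{\epsilon^2x^2}{8d^2\kappa(k)^2k}\Big).
\end{equation}

\textup{(b)} If $a_e(n)=a^\circ_e(n)$ for all $e$ and all $n\ge n_0$, then
\[
|N_z(k)-\bar r_zk|\le(d+1)n_0+\Delta+|Z|
\]
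for a $(2d\Delta\sqrt k/\epsilon)$-sub-Gaussian variable $Z$.
\end{theorem}

\begin{proof}
By conditioning, we may take $a$ to be deterministic. Let $\mathcal G_v$ be generated by the losses, at all times, on the links that enter nodes $1,\dots,v$. The $\sigma$-algebras $\mathcal G_{-1}$ and $\mathcal G_0$ are trivial. The receptions and decisions of nodes $0,\dots,v$ at all times are $\mathcal G_v$-measurable.

Take $\hat b$ independent of $\xi$. In the $v$th \emph{hybrid network} at time $t$, nodes $0,\dots,v$ use their actual decisions $b_e(t)$, the later nodes use $\hat b_e$, and the losses are $\xi(t)$. Let $\Phi_v(t)$ be the conditional probability, given $\mathcal G_v$, that the packet does not reach $z$ in this network. Then $\Phi_{-1}(t)=1-\bar r_z$ and $\Phi_z(t)=1-y_z(t)$. We estimate $\sum_{t<k}(\Phi_v(t)-\Phi_{v-1}(t))$ for each $v\in\{0,\dots,z\}$. Write $\pi_v(t)\triangleq\Pp[y_v(t)=1\mid\mathcal G_{v-1}]$. Given $\mathcal G_{v-1}$, the variables $y_v(t)$, $t\in\Nn_0$, are independent. For $v=z$, the increment is simply $\pi_z(t)-y_z(t)$.

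Now fix $v<z$. For $S\subseteq E_v$, consider the following event in the $v$th hybrid network: no working path from $0$ to $z$ avoids $v$, and $S$ is exactly the set of links of $v$ that would carry the packet on to $z$ if $v$ sent it. This event involves neither $U_v$, nor the decisions of $v$, nor the losses on links entering $v$. Hence its conditional probability $\omega_S(t)$ is the same given $\mathcal G_{v-1}$ and given $\mathcal G_v$. For $b\in\{0,1\}^{E_v}$, put
\[
f_t(b)\triangleq\sum_S\omega_S(t)\prod_{e\in S}b_e,\qquad\hat f_t\triangleq\sum_S\omega_S(t)\min_{e\in S}w_e,\qquad f^*_t\triangleq\sum_S\omega_S(t)\le1,
\]
where the empty product and the empty minimum equal $1$. Omitting the argument $t$ of $y_v$ and $\pi_v$, we have
\[
\Phi_v(t)=y_vf_t(b(t))+(1-y_v)f^*_t,\qquad\Phi_{v-1}(t)=\pi_v\hat f_t+(1-\pi_v)f^*_t,
\]
and therefore
\begin{equation}\label{eq:increment}
\Phi_v(t)-\Phi_{v-1}(t)=y_v\,(f_t(b(t))-\hat f_t)+(y_v-\pi_v)(\hat f_t-f^*_t).
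\end{equation}

For nonempty $S$, choose $e(S)\in S$ of least rate, and let $\lambda_e(t)\triangleq\sum_{S\colon e(S)=e}\omega_S(t)$. These weights are nonnegative, are $\mathcal G_{v-1}$-measurable, and sum to at most $1$. Since $\prod_{e\in S}b_e\le b_{e(S)}$,
\begin{equation}\label{eq:linear}
f_t(b)-\hat f_t\le\sum_{e\in E_v}\lambda_e(t)(b_e-w_e).
\end{equation}
For $0\le j\le k$, define $Q_e(j)\triangleq\max_{0\le i\le j}\sum_{n=i}^{j-1}(a_e(n)-w_e)$. Under the hypothesis of (a), $Q_e(j)\in[0,\bar\kappa]$. Also,
\begin{equation}\label{eq:queue}
a_e(j)-w_e\le Q_e(j+1)-Q_e(j),\qquad j<k.
\end{equation}
Let $\phi_t\triangleq\sum_{e\in E_v}\lambda_e(t)Q_e$. As $N_v(t+1)=N_v(t)+y_v(t)$, it follows from \eqref{eq:linear} and \eqref{eq:queue} that
\[
\sum_{t<k}y_v(t)(f_t(b(t))-\hat f_t)\le X_v\triangleq\sum_{t<k}\big(\phi_t(N_v(t+1))-\phi_t(N_v(t))\big).
\]

For $v=0$, the weights do not depend on $t$. Thus $X_0$ telescopes and $|X_0|\le\bar\kappa$. The last term of \eqref{eq:increment} vanishes in this case.

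For $1\le v<z$, we condition on $\mathcal G_{v-1}$, which fixes all the functions $\phi_t$. Since $\pi_v(t)\le1-\epsilon$, the sequence $y_v(t)$ has the law of $\chi(t)\zeta(t)$, where all factors are independent and binary, with means $\pi_v(t)/(1-\epsilon)$ and $1-\epsilon$, respectively. Condition also on $\chi$. The times with $\chi(t)=0$ contribute nothing to $X_v$, and Lemma~\ref{lem:davie} applies to the remaining times. Hence $X_v$ is $(\bar\kappa\sqrt k/\epsilon)$-sub-Gaussian.

By Hoeffding's lemma, applied conditionally on $\mathcal G_{v-1}$, the sum over $t<k$ of the last term in \eqref{eq:increment} is $(\sqrt k/2)$-sub-Gaussian. So is the sum of $\pi_z(t)-y_z(t)$. Adding over $v$, and using
\[
d\bar\kappa\sqrt k/\epsilon+(d+1)\sqrt k/2\le2d\bar\kappa\sqrt k/\epsilon,
\]
we obtain (a). The bound \eqref{eq:tail} is the case $z=d+1$.

For (b), observe that \eqref{eq:linear} is an equality when $b=a^\circ(n)$. Moreover, \eqref{eq:queue} is an equality for $a^\circ$ if we take $Q_e(j)\triangleq\Delta+\sum_{n<j}(a^\circ_e(n)-w_e)\in[0,\Delta]$. Each node handles at most $n_0$ packets on which $a$ and $a^\circ$ differ, and each of them changes the first term of \eqref{eq:increment} by at most $1$. The rest of the argument is unchanged.
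\end{proof}

The independence of $a$ and $\xi$ can be relaxed in a quantitative way. The argument is the change-of-measure bound used in \cite{xu}.

\begin{corollary}\label{cor:info}
Let $a$ satisfy \eqref{eq:window} and depend arbitrarily on $\xi$. Let $\mathcal I_k$ be the mutual information, in nats, between $(a(n))_{n<k}$ and $(\xi(t))_{t<k}$. Then
\[
\frac{\Ee[L(k)]}{k}\le\rloc+\frac{\kappa(k)}k+\frac{3d\,\kappa(k)}\epsilon\sqrt{\frac{\mathcal I_k+\ln2}k}.
\]
\end{corollary}

\begin{proof}
Put $Y\triangleq L(k)-\rloc k-\kappa(k)$ and $\sigma\triangleq2d\kappa(k)\sqrt k/\epsilon$. Under the product of the two marginal laws, Theorem~\ref{thm:finite}(a) bounds the mean of $e^{\lambda Y}$ by $2e^{\lambda^2\sigma^2/2}$ for $\lambda>0$. The variational formula for relative entropy then gives $\lambda\Ee[Y]\le\mathcal I_k+\ln2+\lambda^2\sigma^2/2$ under the joint law. Optimizing over $\lambda$ completes the proof.
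\end{proof}

Thus, with bounded bursts, attackers who want a ratio above $\rloc$ in the mean must acquire information about the losses at a positive rate.

\begin{remark}\label{rem:channels}
The bound \eqref{eq:tail} remains valid if the losses are independent with time-varying probabilities in $[\underline p_e,p_e]$, where $\underline p_e>0$ and $\epsilon$ is computed from $\underline p_e$. Indeed, constancy in time was used only at $v=0$, and by monotonicity $\Phi_0(t)$ is at most its value for the probabilities $p_e$. By conditioning, this covers channels whose losses are conditionally independent given an autonomous channel state, with conditional probabilities in these intervals. It does not cover the whole hidden Markov class $\Gamma_{p_0,p_1}$ of \cite{cih}; see Section~\ref{sec:hidden}.
\end{remark}

\section{Synchronized Attacks with Long Bursts}\label{sec:lower}

We now show that the factor $\kappa(k)^2$ in the exponent of \eqref{eq:tail} is of the right order. We first construct periodic schedules and then concatenate them into a single attack.

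\subsection{Periodic Schedules}

In the next result, $\tau$ is the time scale of the schedules, $M_v$ is the period of router $v$ measured on its own counter, and $\vartheta_v$ is its phase. The periods need not be integers.

\begin{proposition}\label{prop:lock}
For each $\eta\in(0,1)$ there are $T,\tau_0\in\Nn$ and $\alpha\in(0,1)$ with the following property. For every integer $\tau\ge\tau_0$ there are a torus $\mathbb T=\prod_{v=1}^d\mathbb R/M_v\mathbb Z$, a set $\mathcal L\subseteq\mathbb T$ that contains $0$ and has relative volume at least $\alpha$, and deterministic attacks $a^{\tau,\vartheta}$, $\vartheta\in\mathbb T$, such that:

\textup{(a)} Every window has excess at most $T\tau$. The schedules of node $v\ge1$ depend on $\vartheta$ only through $\vartheta_v$, and those of node $0$ do not depend on $\vartheta$.

\textup{(b)} Let $t_0$ be a multiple of $T\tau$. Suppose that $(N_v(t_0)+\vartheta_v)_{v=1}^d\in\mathcal L$ and that $a^{\tau,\vartheta}$ is used from time $t_0$ on. Then, for each $k\in\Nn$, conditionally on the past,
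\[
\Pp\big[L(t_0+k)-L(t_0)\ge(\rco-\eta)k-T\tau\big]\ge\alpha\exp\Big(-\frac{k}{\alpha\tau^2}\Big).
\]
\end{proposition}

\begin{proof}
All constants in this proof are independent of $\tau$ and $k$.

\emph{Step 1: construction.} Take an optimal $\mu$ in \eqref{eq:lp}. If $r_v(b)=0$, then $v$ is unreachable under $b$, and resetting its decisions to zero changes neither the objective nor the constraints. We may therefore assume that $b_e=0$ on the support of $\mu$ whenever $w_e=0$. Giving a small additional weight to $b=0$ makes all constraints with $w_e>0$ strict. A rational approximation then yields a list $b^0,\dots,b^{J-1}$ such that $b^i_e=0$ if $w_e=0$, and
\begin{equation}\label{eq:list}
\frac1J\sum_{i=0}^{J-1}(1-r_{d+1}(b^i))\ge\rco-\frac\eta2,\qquad\sum_{i=0}^{J-1}r_v(b^i)(b^i_e-w_e)<0
\end{equation}
for $e\in E_v$ with $w_e>0$. We extend the list periodically to $i\in\mathbb Z$.

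Let $H\ge(4d+6)/\eta$ be a large integer, and put $T\triangleq JH$. \emph{Slot} $i$ is the time interval $[iH\tau,(i+1)H\tau)$. For $0\le v\le d$, let
\[
I^i_v\triangleq\big[\,iH\tau+(d+1-v)\tau,\ (i+1)H\tau-(d+1-v)\tau\,\big).
\]
Thus $I^i_0\subset I^i_1\subset\dots\subset I^i_d$. Downstream nodes start earlier and stop later than upstream nodes. The nominal decision $\bar b_e(t)$ on $e\in E_v$ is $b^i_e$ for $t\in I^i_v$, and zero outside these intervals. The nominal counter is defined on $\mathbb Z$ by
\[
\bar N_v(0)=0,\qquad\bar N_v(t+1)-\bar N_v(t)=r_v(\bar b(t)).
\]
Put $M_v\triangleq\bar N_v(T\tau)\in(0,T\tau]$. If $I^i_v=[s,s')$, let $\tilde I^i_v\triangleq[\bar N_v(s),\bar N_v(s'))$. With $\vartheta_0\triangleq0$, we define, for $e\in E_v$,
\[
a^{\tau,\vartheta}_e(n)\triangleq\begin{cases}b^i_e,&\text{if }n+\vartheta_v\in\tilde I^i_v\text{ for some }i,\\0,&\text{otherwise.}\end{cases}
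\]

Since $\bar b=b^i$ on $I^i_0$, both the length of $\tilde I^i_v$ and the increment of $\bar N_v$ over slot $i$ are within $2(d+1)\tau$ of $H\tau r_v(b^i)$. Hence the number of indices $n$ with $a^{\tau,\vartheta}_e(n)=1$ in a half-open real interval of length $M_v$ is at most
\[
w_eM_v+H\tau\sum_{i=0}^{J-1}r_v(b^i)(b^i_e-w_e)+4(d+1)J\tau+2J.
\]
By \eqref{eq:list}, we can fix $H$ so that this is at most $w_eM_v$ whenever $w_e>0$. If $w_e=0$, nothing is dropped. Covering a window by such intervals proves (a).

\emph{Step 2: errors in one slot.} Define
\[
D_v(t)\triangleq N_v(t)+\vartheta_v-\bar N_v(t),\qquad m_v(t)\triangleq y_v(t)-r_v(b(t)),
\]
and write $D=(D_1,\dots,D_d)$ and $m=(m_1,\dots,m_d)$. Each $m_v$ is a martingale difference sequence. Let $R\triangleq\gamma\tau$, with $\gamma\in(0,1)$ chosen below, and take $\tau$ so large that $R\ge1$. Call a slot \emph{regular} if $\|D\|\le R$ at its start, and if the partial sums of $m_1,\dots,m_{d+1}$ from its start stay in $[-R,R]$ throughout the slot.

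Fix a regular slot $i$ and omit the index $i$. Let $\hat I_v$ be the interval of times in the slot at which $N_v(t)+\vartheta_v\in\tilde I_v$, and let $z_v(t)$ be its indicator. Clearly $\hat I_0=I_0$. We claim that, for small $\gamma$, the endpoints of $\hat I_v$ are within $\tau/3+1$ of those of $I_v$, and that node $v$ meets no interval $\tilde I^{i'}_v$ with $i'\ne i$ during the slot.

We argue by induction on $v\ge1$. Suppose that the decisions of the nodes before $v$ differ from the nominal ones at no more than $\Gamma_vR$ times in the slot, where $\Gamma_1=0$. Then $|D_v|\le(\Gamma_v+2)R$ throughout the slot, including its end. Within distance $\tau$ of an endpoint of any $I^{i'}_v$, the nominal decisions of these nodes are zero, so $\bar N_v$ has slope $r_v(0)$ there. Put $s_v\triangleq(\Gamma_v+3)R/r_v(0)$. If $s_v\le\tau/3$ and $t$ is at distance at least $s_v$ from such an endpoint, then $N_v(t)+\vartheta_v$ and $\bar N_v(t)$ lie on the same side of the corresponding endpoint of $\tilde I^{i'}_v$. The endpoints with $i'\ne i$ are at distance at least $\tau$ from the slot. Thus node $v$ deviates at no more than $6s_v$ times, and we may take $\Gamma_{v+1}=\Gamma_v+6(\Gamma_v+3)/r_v(0)$. These constants do not depend on $\gamma$. Choosing $\gamma$ so that all $s_v\le\tau/3$ proves the claim.

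For large $\tau$ it follows that $\hat I_0\subset\dots\subset\hat I_d$, and that no node is active in the first $\lfloor\tau/2\rfloor$ steps of the slot. Let $b^{(u)}$ agree with $b^i$ on the links leaving nodes $u,\dots,d$ and vanish elsewhere. For $u<v$, put $\psi_{vu}\triangleq r_v(b^{(u+1)})-r_v(b^{(u)})$. Since $r_v(b^{(v)})=r_v(0)$, the nesting gives
\[
r_v(b(t))=r_v(0)-\sum_{u<v}\psi_{vu}z_u(t).
\]
The same identity holds for $\bar b$ and the indicators of the intervals $I_u$. Let $\delta_v\triangleq|\hat I_v|-|I_v|$, so that $\delta_0=0$. The number of packets that $v$ receives during $\hat I_v$ is the number of integers $n$ with $n+\vartheta_v\in\tilde I_v$. It differs from the length of $\tilde I_v$ by at most $1$. Subtracting the nominal count from the actual count, first over the active interval and then over the whole slot, we get
\begin{align*}
r_v(0)\delta_v-\sum_{u<v}\psi_{vu}\delta_u&=-\sum_tz_v(t)m_v(t)+O(1),\\
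D_v((i+1)H\tau)-D_v(iH\tau)&=\sum_tm_v(t)-\sum_{u<v}\psi_{vu}\delta_u,
\end{align*}
where $t$ ranges over the slot. Let $\Psi$ be the strictly lower triangular $d\times d$ matrix with entries $\psi_{vu}$, $1\le u<v\le d$. Eliminating $\delta$ yields
\begin{equation}\label{eq:neutral}
\Big\|D((i+1)H\tau)-D(iH\tau)-\sum_tW(t)m(t)\Big\|\le C_0,
\end{equation}
where
\[
W(t)\triangleq\mathrm{Id}+\Psi\big(\operatorname{diag}(r_v(0))-\Psi\big)^{-1}\operatorname{diag}(z_v(t)).
\]
The important point is that no term in \eqref{eq:neutral} amplifies the initial error $D(iH\tau)$. The matrices $W(t)$ are defined in every slot, regular or not. They are predictable and belong to a fixed finite set.

Finally, $b(t)=b^i$ on $I_0$. Hence a regular slot contains at least
\begin{equation}\label{eq:count}
(H-2d-2)\tau\,(1-r_{d+1}(b^i))-R\ge H\tau\,(1-r_{d+1}(b^i)-\eta/2)
\end{equation}
failures.

\emph{Step 3: keeping the errors small.} Consider a \emph{block} of $n\triangleq\lceil\nu\tau\rceil$ consecutive slots, with $\nu\in(0,1)$ chosen below, and put $s\triangleq\sqrt{n\tau}$. Suppose that $\|D\|\le R/2$ at its start. We show that, with conditional probability at least a constant $c_2>0$, all its slots are regular and $\|D\|\le R/2$ at its end.

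Let $m^0_v(t)$ be the centered indicator that $v$ would receive the packet of time $t$ without any attack. The covariance matrix of $m^0(t)=(m^0_1(t),\dots,m^0_d(t))$ is positive definite. To see this, take a nontrivial linear combination and let $v$ be the last index with a nonzero coefficient. The combination takes different values when no link fails and when exactly the links entering $v$ fail.

Define a martingale starting from zero at the beginning of the block. Its increment is $m^0(t)$ in the first $\lfloor\tau/2\rfloor$ steps of each slot, and $W(t)m(t)$ otherwise. In a regular slot, the increment equals $W(t)m(t)$ throughout. Let $Y$ be its final value. Let $u$ be the direction of $D$ at the start of the block, or any unit vector if $D=0$, and put $X\triangleq u^{\mathrm T}Y$.

The martingale has $Hs^2$ bounded increments, so $\Ee[\|Y\|^4]=O(s^4)$. By positive definiteness and the orthogonality of increments, $\Ee[X^2]$ is at least a constant times $s^2$. Since $\Ee[X]=0$, H\"older's inequality gives
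\[
\Ee[\max\{-X,0\}]=\tfrac12\Ee[|X|]\ge\tfrac12\Ee[X^2]^{3/2}\,\Ee[X^4]^{-1/2},
\]
which is at least a constant times $s$. By the Paley--Zygmund inequality, there are $c_1,c_2>0$ with $\Pp[X\le-2c_1s]\ge3c_2$. By Doob's inequality, there is $C_1$ such that the norm of the martingale exceeds $C_1s$ somewhere in the block with probability at most $c_2$. These constants do not depend on $\nu$. By Azuma's inequality, the condition on partial sums fails in some slot of the block with probability at most $2(d+1)H\tau^2e^{-\gamma^2\tau/(2H)}$, which is below $c_2$ for large $\tau$. So, with probability at least $c_2$, we have $X\le-2c_1s$ and neither of the last two events occurs.

Put $C_2\triangleq C_1+c_1$. For large $\tau$ we have $n/s=s/\tau\le\sqrt{2\nu}$. We can therefore fix $\nu$ so that
\[
C_0n\le c_1s,\qquad C_2s\le R/4,\qquad C_2^2s\le c_1R/2.
\]
On the event just described, \eqref{eq:neutral} and induction over the slots show that $D$ is within $C_2s$ of its initial value at each slot boundary, and that all slots are regular. The final value $D'$ also satisfies $u^{\mathrm T}(D'-D)\le-c_1s$. If $\|D\|\le R/4$, then $\|D'\|\le R/2$. Otherwise,
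\[
\|D'\|^2\le\|D\|^2-c_1sR/2+C_2^2s^2\le\|D\|^2.
\]
This proves the assertion about a block.

Let $\mathcal L$ be the image in $\mathbb T$ of the ball of radius $R/2$ around zero. Its relative volume is at least $(\gamma/(T\sqrt d))^d$. Under the hypothesis of (b), $\bar N_v(t_0)$ is a multiple of $M_v$, so the representatives of the phases can be chosen with $\|D(t_0)\|\le R/2$. All slots that meet $[t_0,t_0+k)$ are then regular with probability at least $c_2^{1+k/(\nu H\tau^2)}$. In that case, \eqref{eq:list} and \eqref{eq:count}, applied to the complete periods of length $T\tau$, give the required number of failures. Taking $\alpha$ small completes the proof.
\end{proof}

For constant allowances, we now have the order of the worst-case tail exponent.

\begin{corollary}\label{cor:exponent}
If $\rloc<\rho<\rco$, there is $C>0$ such that, for every constant $\kappa\ge C$ and every $k\ge C\kappa$,
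\[
C^{-1}e^{-Ck/\kappa^2}\le\sup_{a\in\mathcal A_\kappa}\Pp[L(k)>\rho k]\le2e^{-k/(C\kappa^2)}.
\]
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eq:tail}. For the lower bound, use Proposition~\ref{prop:lock} with $\eta=(\rco-\rho)/2$, $\tau=\lfloor\kappa/T\rfloor$, $\vartheta=0$, and $t_0=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We write $h=h_*$ and $g(k)\triangleq\sqrt{k/h(k)}$.

\begin{proof}[Proof of \eqref{eq:mainupper}]
By Theorem~\ref{thm:finite}(b) and the Borel--Cantelli lemma, the balanced attack gives $L(k)/k\to\rloc$ almost surely. This proves the first inequality. Lemma~\ref{lem:lp} gives $\rho_*(\kappa)\le\rco$.

Now let $c<\infty$ and $\rho>\rloc+3dc/\epsilon$. For large $k$, \eqref{eq:tail} gives $\Pp[L(k)>\rho k]\le2e^{-9h(k)/8}$. If $h(k)=\ln k$, this is summable. If $h(k)=\ln\ln k$, it is summable along $k=\lceil(1+\delta)^i\rceil$ for each $\delta>0$. Since $L$ is nondecreasing, we then get $\limsup_kL(k)/k\le(1+\delta)\rho$ almost surely, and we let $\delta\to0$.
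\end{proof}

\begin{proof}[Proof of \eqref{eq:mainlower}]
For $c=0$ there is nothing to prove. We only use that $\kappa(k)\ge cg(k)/2$ for large $k$, so the case $c=\infty$ follows by taking a large finite $c$. Let $\eta\in(0,1/4)$, take $T$ and $\alpha$ from Proposition~\ref{prop:lock}, and put
\[
\bar r\triangleq\min_{0\le v\le d}\bar r_v,\qquad\theta\triangleq\min\Big\{1,\frac{\alpha\eta\bar r c^2}{17T^2}\Big\},\qquad\rho^\dagger\triangleq(1-\theta)\rloc+\theta(\rco-5\eta).
\]
It suffices to show that $\rho_*(\kappa)\ge\rho^\dagger$, and then to rename $5\eta$.

\emph{The attack.} For large $j$, define
\[
k_j\triangleq j!,\qquad\tau_j\triangleq\Big\lfloor\frac{c\sqrt{\eta\bar r}\,g(k_j)}{4T}\Big\rfloor,\qquad n_{v,j}\triangleq\lceil(1-\theta+\theta\eta)\bar r_vk_j\rceil.
\]
Then $k_{j-1}<\eta\bar rk_j\le n_{v,j}<k_j$ and $\kappa(n_{v,j})\ge2T\tau_j$. Choose independent phases $\vartheta^j$, each uniform on the torus for $\tau_j$. For $j\ge j_0$, node $v$ uses $a^{\tau_j,\vartheta^j}$ on the indices $n\in[n_{v,j},k_j)$. On all other indices it uses $a^\circ$.

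A window that meets none of the periodic stretches has excess at most $\Delta$. If the last one that it meets is the $j$th, its excess is at most
\[
\Delta+\sum_{i=j_0}^j(\Delta+T\tau_i)\le2T\tau_j\le\kappa(n_{v,j})
\]
for large $j_0$, because $\tau_{i+1}/\tau_i\to\infty$. Hence this attack belongs to $\mathcal A_\kappa$.

\emph{Reaching the $j$th stretch.} Let $s_j\triangleq\lfloor(1-\theta)k_j\rfloor$, and let $t_j$ be the first multiple of $T\tau_j$ after $(1-\theta+2\theta\eta)k_j$. Consider the event
\[
F_j\triangleq\{L(s_j)\ge\rloc s_j-\theta\eta k_j\}\cap\{N_v(t_j)\ge n_{v,j}\text{ for all }v\le d\}.
\]
We claim that $\Pp[F_j]\to1$. For the second condition, use Theorem~\ref{thm:finite}(a) with $\bar\kappa=2T\tau_j=o(\sqrt{k_j})$. The first condition is trivial if $\theta=1$. Otherwise, compare with the attack that agrees with ours below index $k_{j-1}=o(k_j)$ and is balanced afterwards. By Theorem~\ref{thm:finite}(b), its counters at time $s_j$ are $\bar r_vs_j+o(k_j)$ in probability. With probability tending to one, those of the nodes $v\le d$ are therefore below $n_{v,j}$, and then the two systems coincide up to time $s_j$. The claim follows.

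\emph{Aligning the phases.} Let $\mathcal H_j$ be generated by the losses before time $k_j$ and the phases $\vartheta^i$, $i\le j$. Since $N_v(t)\le t$, the later phases have no influence before time $k_j$. Given all losses and the phases $\vartheta^i$ with $i<j$, the counter $N_v(t_j)$ is a function of the $\vartheta^j_u$ with $u<v$. By successive conditioning, the vector $(N_v(t_j)+\vartheta^j_v)_{v=1}^d$ is thus uniform on the torus. Hence the event $F'_j$ that it lies in $\mathcal L$ satisfies $\Pp[F'_j\mid\mathcal H_{j-1}]\ge\alpha$.

On $F_j\cap F'_j$, all nodes use the $j$th periodic schedules during $[t_j,k_j)$, and Proposition~\ref{prop:lock}(b) applies. For large $j$,
\[
\rloc s_j-\theta\eta k_j+(\rco-\eta)(k_j-t_j)-T\tau_j\ge\rho^\dagger k_j,\qquad\frac{k_j-t_j}{\alpha\tau_j^2}\le\frac{\theta k_j}{\alpha\tau_j^2}\le h(k_j).
\]
Consequently, the event $G_j\triangleq\{L(k_j)\ge\rho^\dagger k_j\}\in\mathcal H_j$ satisfies
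\begin{equation}\label{eq:epoch}
\Pp[G_j\mid\mathcal H_{j-1}]\ge q_j\big(\alpha-\Pp[F_j^{\mathrm c}\mid\mathcal H_{j-1}]\big),\qquad q_j\triangleq\alpha e^{-h(k_j)}.
\end{equation}

\emph{The case $h(k)=\ln k$.} By \eqref{eq:epoch}, $\Pp[G_j]\ge\alpha^2/(2k_j)$ for large $j$. Let $0\le\rho<\rho^\dagger$ and $\delta\triangleq(\rho^\dagger-\rho)/2$. On $G_j$ we have $L(k)>\rho k$ for all $k\in[(1-\delta)k_j,k_j]$. Each large $j$ therefore contributes at least $\delta\alpha^2/2$ to $\sum_k\Pp[L(k)>\rho k]$, and $l\notin\Lambda_\rho$.

\emph{The case $h(k)=\ln\ln k$.} Now $\sum_jq_j=\alpha\sum_j1/\ln(j!)=\infty$. Since $\Pp[F_j^{\mathrm c}]\to0$, the ratio
\[
\sum_{j\le n}q_j\,\Pp[F_j^{\mathrm c}\mid\mathcal H_{j-1}]\Big/\sum_{j\le n}q_j
\]
tends to zero in mean, and hence almost surely along a subsequence. By \eqref{eq:epoch}, $\sum_j\Pp[G_j\mid\mathcal H_{j-1}]=\infty$ almost surely. L\'evy's conditional Borel--Cantelli lemma shows that infinitely many $G_j$ occur. Thus $\limsup_kL(k)/k\ge\rho^\dagger$ almost surely.
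\end{proof}

\section{Illustrative Examples}\label{sec:examples}

In this section, the network consists of $d\ge2$ parallel two-hop routes. The links leaving the sensor have rate $0$, and the link leaving each router has rate $w\in(0,1)$. If all links have loss probability $p$, then
\[
\rloc=\big(1-(1-p)^2(1-w)\big)^d,\qquad\rco\ge w+(1-w)\big(1-(1-p)^2\big)^d>\rloc.
\]
The bound on $\rco$ comes from letting all routers drop together, and the last inequality follows from strict convexity. The path bound of \cite{cih} is $w+2p$. Thus, for short bursts, the guaranteed failure ratio decreases exponentially with the number of routes, whereas the path bound does not decrease at all.

\subsection{Stabilization by Random Losses}

Consider the plant of \cite[Section~5]{cih}, with
\[
A=\begin{bmatrix}1&0.1\\-0.5&1.1\end{bmatrix},\qquad B=\begin{bmatrix}0.1\\1.2\end{bmatrix},\qquad K=\begin{bmatrix}-2.9012&-0.9411\end{bmatrix}.
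\]
It is reported there that \eqref{eq:lmi} is feasible for $\rho<0.411$. Take $d=3$, $w=2/3$, and $\kappa=3$.

First, suppose that the links are perfect. The routers may repeatedly drop six packets and then forward three, since this schedule has excess at most $2$. Their counters remain equal. The matrix $(A+BK)^3A^6$ has trace approximately $-1.167$ and determinant in $(0,10^{-7})$, so the closed loop is unstable.

Next, let every link lose packets with probability $p\in(0,0.12]$. Then $\rloc<0.409$. By Corollary~\ref{cor:stab}, the state converges to zero almost surely under \emph{every} attack in $\mathcal A_\kappa$. For $p=0.01$, the exact worst-case ratio is $\rloc\approx0.305$, while the path bound is approximately $0.687$. The worst-case ratio is therefore discontinuous at $p=0$. The horizon after which \eqref{eq:tail} becomes informative grows as $p$ decreases.

\subsection{Hidden Markov Losses That Preserve Synchrony}\label{sec:hidden}

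The conditional independence in Remark~\ref{rem:channels} cannot be omitted. Take $d=2$ and $w=1/2$, and let both routers use $a(n)=n\bmod2$. Let the links entering the routers be independent of each other. Each loses the next packet with probability $p/9$ if its number of earlier losses is even, and with probability $p$ if it is odd. This is a hidden Markov process whose conditional loss probabilities lie in $[p/9,p]$, so it belongs to the class $\Gamma_{1-p/9,\,p}$ of \cite{cih}.

In the stationary regime, each counter has the same parity as $t$ with probability $0.9$. Both routers therefore decide to drop at a fraction $(0.9^2+0.1^2)/2=0.41$ of all times. The failure ratio is at least $0.41$ for every $p\in(0,1)$, although $\rloc\to1/4$ as $p\to0$.

\section{Conclusion}\label{sec:conclusion}

We studied colluding routers that time their packet drops by their own packet counts, independently of the random losses on the links. For short bursts, these losses remove all benefit of coordination between routers, and the worst failure ratio is a reliability probability. We determined the burst scale at which coordination returns, both for almost sure bounds and for summable tail bounds.

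Two points remain open. At the critical scale with small $c$, and when $\rloc<\rco$, our bounds on $\rho_*(\kappa)-\rloc$ are of orders $c^2$ and $c$, and they do not match. We have also not optimized the dependence of \eqref{eq:tail} on the loss probabilities.

\appendix

\section{Proof of Lemma~\ref{lem:davie}}

We adapt the Brownian argument of \cite[Proposition~2.1]{shaposhnikov}. Subtracting a constant, we may assume that $|\phi_j|\le\bar\kappa/2$. Put $q\triangleq1-\epsilon$, and let $X$ be the sum in the lemma. Its $j$th term vanishes unless $\zeta_j=1$, in which case $\zeta_j-q=\epsilon$. Hence
\[
\epsilon X=\sum_{j=1}^n(\zeta_j-q)\big(\phi_j(S_j)-\phi_j(S_{j-1})\big)=X_1-X_2+X_3,
\]
where
\begin{gather*}
X_1\triangleq\sum_j\phi_j(S_j)\Big(\zeta_j-\frac{S_j}j\Big),\qquad X_2\triangleq\sum_j\phi_j(S_{j-1})(\zeta_j-q),\\
X_3\triangleq\sum_j\phi_j(S_j)\Big(\frac{S_j}j-q\Big).
\end{gather*}

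The terms of $X_2$ are martingale differences. By exchangeability, we have $\Ee[\zeta_j\mid S_j,\dots,S_n]=S_j/j$, so the terms of $X_1$ are martingale differences in reversed time. In both cases, each term conditionally lies in an interval of length at most $\bar\kappa/2$. By Hoeffding's lemma, $X_1$ and $X_2$ are $(\bar\kappa\sqrt n/4)$-sub-Gaussian.

For $X_3$, put $\Sigma\triangleq\sum_{j=1}^nj^{-1/2}\le2\sqrt n$. Jensen's inequality and Hoeffding's lemma give, for $\lambda\ge0$,
\[
\Ee\exp\Big(\lambda\sum_j\Big|\frac{S_j}j-q\Big|\Big)\le\sum_j\frac{j^{-1/2}}\Sigma\,\Ee\exp\Big(\lambda\Sigma\frac{|S_j-qj|}{\sqrt j}\Big)\le2e^{\lambda^2\Sigma^2/8}\le2e^{\lambda^2n/2}.
\]
Thus $X_3$ is $(\bar\kappa\sqrt n/2)$-sub-Gaussian. Adding the three parameters shows that $\epsilon X$ is $(\bar\kappa\sqrt n)$-sub-Gaussian. \qed

\end{document}
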